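# Lossless Convexification of Polynomial Dynamics for Generic Trajectory Problems with Regular Optimal Solutions

Claude

*Autonomous unpublished manuscript*

We extend lossless convexification from control constraints to nonlinear dynamics. A trajectory optimization problem with polynomial data and compact state and control sets is relaxed to a family of continuous-time problems with finitely many states, linear dynamics, and second-order cone constraints. For almost all initial data, if the optimal solutions are regular, a finite member of this family returns the global optimum exactly. Regular solutions are normal extremals with finitely many transversal switches, a nondegenerate Hamiltonian minimum, and state constraints active only at prescribed times. The result applies to minimum fuel powered descent with polynomial gravity and aerodynamic models. The relaxation uses moments of the state and of auxiliary timers, and we prove that without the timers it can fail at every order. No explicit bound on the required order is obtained.

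## Nomenclature

| | |
|---|---|
| $\mathcal C_k(S)$ | cone of nonnegativity certificates of order $k$ on $S$ |
| $e,\ j$ | continuous control and discrete mode |
| $H_j,\ h_j$ | Hamiltonian of mode $j$ and its minimum over $e$ |
| $J^*$ | optimal cost |
| $L_j,\ L^0,\ L^1,\ y$ | variables of the convex problem |
| $N$ | number of timer windows |
| $p$ | costate |
| $R_j,\ R^0,\ R^1$ | running, initial, and terminal residuals |
| $x,\ \tau,\ z$ | state, timers, and extended state $(x,\tau)$ |
| $\beta$ | initial data |
| $\zeta$ | deviation $z-z^*(t)$ from the optimal trajectory |
| $\Omega$ | second variation |

## I. Introduction

In this paper we ask whether a trajectory optimization problem with nonlinear dynamics can be replaced, without loss, by a convex one. The question comes from planetary landing. Açıkmeşe and Ploen [1] showed that one slack variable removes the nonconvex lower bound on thrust from the minimum fuel powered descent problem. After a change of variables and an approximation of the thrust bounds, they obtained a linear system with second-order cone constraints, whose global optimum can be computed reliably. Their model is a point mass in uniform gravity without aerodynamic forces, and they point to richer models as a goal.

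Later work treats general linear systems [2], pointing constraints [3], and state constraints [4]. For nonlinear systems, [5] convexifies the control set and leaves the dynamics nonlinear. Such dynamics are usually handled by sequential convex programming, which has only local guarantees [6].

A second line of work relaxes the dynamics through measures. The infinite-dimensional relaxation is exact for relaxed controls [7], and its semidefinite truncations converge asymptotically [8]. Lamperski, Ghusinga, and Singh [9] keep time continuous and obtain lower bounds from a linear control system for finitely many moments. Our relaxation builds on that construction. For static polynomial optimization, Nie [10] proved that the semidefinite hierarchy is generically exact at a finite order. Tightness of sparse hierarchies is characterized in [11] and has been observed for discretized trajectory problems [12]. Second-order cone hierarchies are studied in [13]. We know of no earlier generic finite exactness theorem for nonlinear optimal control in continuous time.

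Our main result, Theorem 1, is such a theorem. For polynomial problems on compact sets and almost all initial data, if the optimal solutions are regular in the sense of Sec. II, then finitely many slack variables convexify the whole problem without loss. The resulting problem has the same form as the one in [1]. We do not assume that the nonlinearity is small, that the optimum is unique, or that the second variation is positive. For a class of control-affine problems with quadratic control cost and free terminal state, regularity itself is proved for almost all data.

Throttle switches cause an obstruction that is absent from static optimization. We give a bang-bang problem with a unique, nondegenerate optimum for which moments of the state are insufficient at every order. The obstruction disappears once the state includes timers that record the time spent in each mode.

The convex problem is explicit, but the order needed is not, and it may be very large. We make no claim about real-time use. Singular arcs, chattering, and state constraints active between prescribed times are not covered.

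Section II formulates the problem. Section III introduces the relaxation and proves the main theorem. Section IV treats discretization, Sec. V gives applications, Sec. VI shows that the timers cannot be omitted, and Sec. VII concludes.

## II. Problem Formulation

Time is normalized to $[0,1]$ and divided into *stages* by finitely many fixed *nodes*. The control consists of a mode $j$ from a finite set and a vector $e\in E$. The data are as follows.

- The functions $f_j(t,x,e)\in\mathbb R^n$ and $\ell_j(t,x,e)\in\mathbb R$ are polynomials in $(x,e)$ whose coefficients are constant on each stage. We usually omit $t$.
- The compact set $X\subset\mathbb R^n$ is defined by finitely many polynomial inequalities. The compact set $E$ is defined by finitely many polynomial equations and inequalities.
- The target $X_f$ is a product of $n$ factors, each a point, a half-line $[c,\infty)$, or $\mathbb R$.
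- For $i$ in an index set $I_0$, the number $\beta_i$ is the prescribed value of $x_i(0)$. For $i\notin I_0$, the value $x_i(0)$ is free and $\beta_i$ is its price. We write $\ell^0(x)=\sum_{i\notin I_0}\beta_ix_i$.

*Problem 1:*

$$\min\ J=\ell^0(x(0))+\int_0^1\ell_{j(t)}(x,e)\,dt$$

$$\text{subject to}\quad \dot x=f_{j(t)}(x,e),\quad x(t)\in X,\quad e(t)\in E,\quad x_i(0)=\beta_i\ \ (i\in I_0),\quad x(1)\in X_f$$

*Problem 2:* This is Problem 1 with $(j(t),e(t))$ replaced by a probability measure, over which $f_j$ and $\ell_j$ are averaged. □

The feasible solutions of Problem 2 form a compact set [14], so it has an optimal solution whenever it is feasible. Optimal always means globally optimal.

*Remark 1:* For a lander, the modes are the thrust levels $\rho_1$ and $\rho_2$, and $e$ is the unit thrust direction. The convex hull of the pairs $(\rho_je,\rho_j)$ is $\{(T,\Gamma):\|T\|\le\Gamma,\ \rho_1\le\Gamma\le\rho_2\}$. Problem 2 is then the slack variable relaxation of [1]. It remains nonconvex because of the dynamics. □

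*Remark 2:* State constraints can be imposed at nodes, as in the discretized problem of [1]. Let $w$ be a polynomial in the coordinates indexed by $I_0$. To impose $w(x(t'))+\varepsilon\ge0$ at a node $t'$, add a coordinate with initial value $w(x(0))+\varepsilon$, derivative $\nabla w^Tf_j$ before $t'$ and zero afterward, and target $[0,\infty)$. Such constraints may be nonconvex and active. Their margins $\varepsilon$ become part of $\beta$. □

Consider minimizing a polynomial on a compact set $S$ defined by polynomial constraints. We call a Karush–Kuhn–Tucker (KKT) point *strong* if two conditions hold. First, the active constraint gradients are linearly independent. Second, the Hessian of the Lagrangian is positive definite on the subspace tangent to the equations and to the inequalities with positive multipliers. *Strict complementarity* means that all active inequalities have positive multipliers. We use the following consequence of Robinson's theorem [15].

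**(S)** Suppose that $G_0$ has a unique minimizer on $S$ and that it is a strong KKT point. Then the same holds for every polynomial $G$ of bounded degree close to $G_0$. The minimizer $w_G$ is the only KKT point of $G$ near $w_{G_0}$, and it and its multipliers are Lipschitz in $G$. Moreover, $G-G(w_G)\ge c\|w-w_G\|^2$ on $S$, with $c>0$ independent of $G$.

The last assertion follows by applying the others to $G-c\|w-w_G\|^2$.

Define

$$H_j(x,p,e)=\ell_j+p^Tf_j,\qquad h_j(x,p)=\min_{e\in E}H_j(x,p,e)$$

Near a point where the minimizer is unique and strong, $h_j$ has a Lipschitz gradient. It is smooth there if strict complementarity also holds.

*Definition 1:* A Lipschitz pair $(x(\cdot),p(\cdot))$ is a *simple extremal* if the nodes and finitely many other *switching times* $t_i\in(0,1)$ divide $[0,1]$ into closed arcs, each with a mode $j$, such that the following hold.

1) Along each arc, $H_j(x,p,\cdot)$ has a unique minimizer on $E$, which is a strong KKT point, and $\dot x=\partial_ph_j$, $\dot p=-\partial_xh_j$.

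2) Along each arc, $h_j<h_{j'}$ for all $j'\ne j$, except that the outgoing and incoming modes tie at each $t_i$. There, $\sigma_i=h_{\rm out}-h_{\rm in}$ has time derivative $d_i>0$.

3) The terminal state lies in $X_f$. Also, $p_i(1)=0$ if $x_i(1)$ is interior to its factor, and $p_i(1)<0$ if $x_i(1)$ is the endpoint of a half-line.

A solution of Problem 2 is *regular* if it consists of the state and minimizing control of a simple extremal for which $p_i(0)=-\beta_i$ when $i\notin I_0$, the inequalities defining $X$ are strict at all times, and the minimization over $e$ has strict complementarity for almost every $t$. □

The two one-sided derivatives of $\sigma_i$ at $t_i$ always agree, since both equal the Poisson bracket of $h_{\rm out}$ and $h_{\rm in}$.

## III. Convexification of the Dynamics

Divide $[0,1]$ into $N$ equal *windows*. For each window and mode, introduce a *timer* that starts at zero and has derivative one when that mode is used in that window, and zero otherwise. Let $\tau$ be the vector of timers, and write the dynamics of $z=(x,\tau)$ as $\dot z=F_j(t,z,e)$. Define

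$$\hat X=\{z:\ x\in X,\ 0\le\tau\le2\},\qquad Z=\hat X\times E$$

$$Z_0=\{z:\ x\in X,\ \tau=0,\ x_i=\beta_i\ (i\in I_0)\},\qquad Z_1=\{z\in\hat X:\ x\in X_f\}$$

Let $S$ be one of $Z,Z_0,Z_1$, with variable $w$. Its *constraint list* contains $g$ for each inequality $g\ge0$ and $\pm g$ for each equation $g=0$. We add the polynomials $\bar R\pm w_i$, with $\bar R$ large enough that they are positive on $S$. Let $\mathcal C_k(S)$ be the convex cone generated by

$$\omega\quad\text{and}\quad\omega\,(\nu^Tw-c)^2$$

where $\omega$ is a product of at most $k$ members of the list (including the empty product), $\nu$ is an integer vector with $\|\nu\|_\infty\le k$, and $c\in\mathbb R$. A linear functional $L$ is nonnegative on $\mathcal C_k(S)$ exactly when, for all these $\omega$ and $\nu$,

$$\left\|\begin{bmatrix}2L(\omega\,\nu^Tw)\\ L(\omega)-L(\omega(\nu^Tw)^2)\end{bmatrix}\right\|\le L(\omega)+L(\omega(\nu^Tw)^2)\tag{1}$$

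This is a finite set of three-dimensional second-order cone constraints.

In the next problem, $y(t)$ is a Lipschitz family of linear functionals on the polynomials in $z$ of degree at most $k$. The functionals $L^0$, $L^1$, and the bounded measurable families $L_j(t)$ act on polynomials up to the largest degree that occurs. Each functional is a finite vector, namely its list of values on monomials.

*Problem 3:*

$$\min\ J_3=L^0(\ell^0)+\int_0^1\sum_jL_j(\ell_j)\,dt$$

subject to $L^0(1)=1$, to the constraints (1) for $L_j(t)$ on $Z$, $L^0$ on $Z_0$, and $L^1$ on $Z_1$, and, for every monomial $q(z)$ of degree at most $k$, to

$$\dot y(q)=\sum_jL_j(\nabla q^TF_j),\qquad y(0)(q)=L^0(q),\qquad y(1)(q)=L^1(q)\tag{2}$$

$$y(q)=\sum_jL_j(q)\tag{3}$$

□

Evaluating polynomials along a feasible solution of Problem 2 gives a feasible solution of Problem 3 with the same cost. Conversely, from a solution of Problem 3 we *recover* a state $y(x)$, mode weights $L_j(1)$, and a control $\sum_jL_j(e)$.

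We call Problem 3 *lossless* if it has an optimal solution and every optimal solution recovers a feasible solution of Problem 1 with the same cost. In particular, the weights must be zero or one. The recovered solution is then optimal for Problems 1 and 2.

**Theorem 1:** Fix all data of Problem 1 except $\beta$. There is a set $\mathcal N\subset\mathbb R^n$ of measure zero with the following property. Suppose that $\beta\notin\mathcal N$, that Problem 2 is feasible, and that all of its optimal solutions are regular. Then its optimal solution is unique, and for every sufficiently large prime $N$ there is $k_0$ such that Problem 3 is lossless for all $k\ge k_0$.

The proof constructs a verification function in the sense of Krotov [16]. We first build it near the optimal trajectory, then extend it to all states, and finally express its inequalities in one cone $\mathcal C_k$ for all times.

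### A. Uniqueness and the Second Variation

Let $(x^*,p)$ be a simple extremal with cost $J^*$, and let $h^*$ denote the Hamiltonian of its current mode, evaluated along it. For any other trajectory, with $\delta x=x-x^*$, integration by parts gives

$$J-J^*=(\nabla\ell^0+p(0))^T\delta x(0)-p(1)^T\delta x(1)+\int_0^1\left[H_j(x,p,e)-h^*-\delta x^T\partial_xh^*\right]dt\tag{4}$$

If $e$ minimizes $H_j(x,p+\pi,\cdot)$ for a small vector $\pi$, then

$$H_j(x,p,e)=h_j(x,p+\pi)-\pi^T\partial_ph_j(x,p+\pi)\tag{5}$$

Suppose that strict complementarity holds almost everywhere. Along the extremal, define the bounded matrices

$$A=\partial_x(\partial_ph),\qquad B=(-\partial_p^2h)^{1/2},\qquad C=\partial_x^2h$$

The square root exists because $h$ is concave in $p$. At $t_i$, let $a_i=\partial_x\sigma_i$ and $b_i=\partial_p\sigma_i$, and use superscripts $\pm$ for one-sided values. A *Jacobi field* is a solution of

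$$\dot\xi=A\xi-B^2\pi,\qquad\dot\pi=-C\xi-A^T\pi\tag{6}$$

$$\xi_i^+=\xi_i^-+b_is_i,\qquad\pi_i^+=\pi_i^--a_is_i,\qquad d_is_i+a_i^T\xi_i^-+b_i^T\pi_i^-=0\tag{7}$$

Let $T_0$ be spanned by the coordinate directions outside $I_0$. Let $T_1$ be spanned by those in which $x^*(1)$ is interior to its factor of $X_f$. The extremal is *nonconjugate* if zero is the only Jacobi field with

$$\xi(0)\in T_0,\quad\pi(0)\perp T_0,\quad\xi(1)\in T_1,\quad\pi(1)\perp T_1\tag{8}$$

**Lemma 1:** For $\beta$ outside a set of measure zero, Problem 2 has at most one regular optimal solution, and any such solution is nonconjugate.

*Proof:* The pairs $(x,p)$ satisfying condition 3 of Definition 1 form an $n$-dimensional manifold. Let $O$ be its subset of terminal values of simple extremals. On each arc the Hamiltonian vector field is locally Lipschitz, and the switches are transversal. Hence a simple extremal is determined by its value at either end, and $O$ is open in the manifold. The extremal and its switching times are locally Lipschitz functions on $O$.

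Define $\Phi:O\to\mathbb R^n$ by $\Phi_i=x_i(0)$ for $i\in I_0$ and $\Phi_i=-p_i(0)$ otherwise. A regular solution for $\beta$ satisfies $\Phi=\beta$.

Consider a point of $O$ whose extremal has strict complementarity almost everywhere. On an arc, the difference of two nearby extremals solves a linear equation with bounded coefficients. As both approach the given extremal, these coefficients converge almost everywhere to those of (6). Across a switch, the difference obeys (7) up to a relative error $o(1)$. Thus $\Phi$ is strictly differentiable at this point, and the kernel of its derivative consists of the Jacobi fields satisfying (8).

By the area formula for Lipschitz maps, the points with singular derivative have an image of measure zero. Near each remaining point of the kind considered, $\Phi$ has a Lipschitz local inverse. Countably many such inverses cover these points. Let $W_l(\beta)$ be the cost of the extremal given by the $l$th inverse.

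Apply (4) and (5) to two extremals of one inverse whose data differ by $O(\varepsilon)$. The terminal term vanishes. The integrand is $O(\varepsilon^2)$, except between corresponding switching times, where it is $O(\varepsilon)$ on intervals of length $O(\varepsilon)$. Including the change of prices, we obtain

$$\partial W_l/\partial\beta_i=p_i(0)\quad(i\in I_0),\qquad\partial W_l/\partial\beta_i=x_i(0)\quad(i\notin I_0)$$

So $W_l$ is $C^1$, and $(\beta,\nabla W_l)$ determines $(x(0),p(0))$. Two distinct regular optimal solutions therefore give $W_l=W_{l'}$ and $\nabla W_l\ne\nabla W_{l'}$ for some $l,l'$. Such $\beta$ lie on countably many $C^1$ hypersurfaces. □

A *variation* is a triple $\chi=(\xi(0),u,s)$ with $u\in L^2$. It determines $\xi$ through $\dot\xi=A\xi+Bu$ and $\xi_i^+=\xi_i^-+b_is_i$. It is *admissible* if $\xi(0)\in T_0$ and $\xi(1)\in T_1$. The second variation, which has the form known for broken extremals [17], is

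$$\Omega(\chi)=\int_0^1\left(\xi^TC\xi+\|u\|^2\right)dt+\sum_i\left[d_is_i^2+s_ia_i^T(\xi_i^-+\xi_i^+)\right]\tag{9}$$

**Lemma 2:** For a regular, nonconjugate optimal solution, $\Omega$ is coercive on the admissible variations.

*Proof:* Let $\pi$ solve the second equation of (6), with jumps $-a_is_i$. Differentiating $\pi^T\tilde\xi$ shows that the bilinear form of $\Omega$ satisfies

$$\Omega(\chi,\tilde\chi)=\int_0^1(u+B\pi)^T\tilde u\,dt+\sum_i\tilde s_i\left(d_is_i+a_i^T\xi_i^-+b_i^T\pi_i^-\right)+\pi(0)^T\tilde\xi(0)-\pi(1)^T\tilde\xi(1)\tag{10}$$

We first show that variations with $\xi(0)\in T_0$ reach every terminal value modulo $T_1$. If not, some nonzero $\lambda\perp T_1$ annihilates all their terminal values. Equation (10) with $\chi=0$ and $\pi(1)=\lambda$ then makes $(0,\pi)$ a Jacobi field satisfying (8), a contradiction.

Next we show that $\Omega\ge0$. Let $\chi_0$ be admissible, with $u=-B\pi$ for an arbitrary bounded function $\pi$. Choose variations $\chi_1,\dots,\chi_l$ of the same form, starting in $T_0$, whose terminal values are a basis modulo $T_1$. For small $\theta$, let $(\xi(0),\pi,s)$ belong to $\sum_i\theta_i\chi_i$. Start at $x^*(0)+\xi(0)$, switch at the times $t_i+s_i$, and use the control minimizing $H_j(x,p+\pi,\cdot)$.

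The terminal state is continuous in $\theta$ and equals $x^*(1)+\xi(1)+o(\|\theta\|)$. By Brouwer's theorem, there are $\theta_1,\dots,\theta_l=o(\theta_0)$ for which $\delta x(1)\in T_1$. The trajectory is then feasible, and the boundary terms in (4) vanish.

Away from the intervals between $t_i$ and $t_i+s_i$, Eq. (5) shows that the integrand in (4) is uniformly $O(\theta_0^2)$. For almost every $t$ it equals $\frac12(\xi^TC\xi+\|B\pi\|^2)+o(\theta_0^2)$. Between $t_i$ and $t_i+s_i$ it equals

$$\operatorname{sign}(s_i)\left[d_i(t-t_i)+a_i^T\delta x\right]+o(\theta_0)$$

and, to first order, $\delta x$ moves linearly from $\xi_i^-$ to $\xi_i^+$. Dominated convergence gives

$$0\le J-J^*=\tfrac12\theta_0^2\,\Omega(\chi_0)+o(\theta_0^2)$$

A component of $u$ in $\ker B$ only increases $\Omega$. Approximating the other component by functions $-B\pi$, and correcting the endpoint with $\chi_1,\dots,\chi_l$, proves $\Omega\ge0$ on all admissible variations.

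Suppose that $\chi$ is admissible and $\Omega(\chi)=0$. Then $\Omega(\chi,\cdot)$ vanishes on the admissible variations. Hence, for some $\lambda\perp T_1$, it equals $-\lambda^T\tilde\xi(1)$ on all variations starting in $T_0$. With $\pi(1)=\lambda$, Eq. (10) shows that $u=-B\pi$ and that $(\xi,\pi)$ satisfies (6–8). Thus $\chi=0$.

Finally, $\Omega$ is the squared Hilbert norm plus a weakly continuous form, so its positivity implies coercivity. □

### B. A Local Certificate

Let $(z^*,j^*,e^*)$ be a regular optimal solution together with its timers, and let $\zeta=z-z^*(t)$. The *residuals* of a function $\varphi(t,z)$ are

$$R_j=\ell_j+\partial_t\varphi+\nabla\varphi^TF_j,\qquad R^0=\ell^0+\varphi(0,z)-J^*,\qquad R^1=-\varphi(1,z)$$

Along every feasible solution of Problem 2, with $R_j$ averaged over the control,

$$J-J^*=R^0+\int_0^1R_j\,dt+R^1\tag{11}$$

We measure distance from the optimum by

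$$D_j=\begin{cases}\|\zeta\|^2+\|e-e^*(t)\|^2,&j=j^*(t)\\ \|\zeta\|^2+\min\{1,\ \min_i|t-t_i|\},&j\ne j^*(t)\end{cases}$$

and consider the polynomials

$$R_j(t,\cdot)-cD_j(t,\cdot)\ \text{ on }Z,\qquad R^0\ \text{ on }Z_0,\qquad R^1\ \text{ on }Z_1\tag{12}$$

**Lemma 3:** Suppose that $\Omega$ is coercive on the admissible variations. For every sufficiently large prime $N$ there are $r,c\in(0,1)$ and a function $\varphi$, quadratic in $z$ with continuous and piecewise $C^1$ coefficients, with the following property. On the part of its set where $\|\zeta\|\le r$, each polynomial (12) is at least $c\|\zeta\|^2$ and has at most one zero, which is a strong KKT point. This includes one-sided limits in $t$ and remains true when $c$ is decreased.

*Proof:* The proof has four steps.

*Step 1: Moving the terms $d_is_i^2$ into the timers.* Choose $\kappa_i\in(0,d_i)$ so close to $d_i$ that (9) remains coercive with $\kappa_i$ in place of $d_i$. For large prime $N$, each $t_i$ is interior to a window $I_i$ that contains no node and no other switch. We may also assume that on $I_i$ the function

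$$\tilde\sigma_i(t)=\sigma_i(t)-\kappa_i(t-t_i)$$

has the sign of $t-t_i$ and satisfies $|\tilde\sigma_i|\ge\frac12(d_i-\kappa_i)|t-t_i|$.

Let $\tau_i$ be the timer of the incoming mode in $I_i$. On $I_i$, subtract $\kappa_i\tau_i$ from the running cost of the outgoing mode. Denote the modified Hamiltonians and residuals by tildes. Then $R_j\ge\tilde R_j$ on $Z$, and the cost along the optimum is unchanged.

Give $\tau_i$ the costate $\kappa_i\min(t-t_i,0)$ on $I_i$, extended continuously by constants. Give the other timers zero costate. The extended costate, still denoted by $p$, satisfies the modified adjoint equation, and the modified switching function is $\tilde\sigma_i$.

Put $\hat a_i=\partial_z(\tilde h_{\rm out}-\tilde h_{\rm in})$ and $\hat b_i=F_{\rm out}-F_{\rm in}$, with each mode at its minimizing control. Their $\tau_i$ components are $-\kappa_i$ and $-1$. Pad $A,B,C$ with zeros, and consider extended variations with $\dot\zeta=A\zeta+Bu$ and $\zeta_i^+=\zeta_i^-+\hat b_is_i$. Define

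$$\hat\Omega=\int_0^1\left(\zeta^TC\zeta+\|u\|^2\right)dt+\sum_is_i\hat a_i^T(\zeta_i^-+\zeta_i^+)$$

If the timer variations start at zero, that of $\tau_i$ jumps from $0$ to $-s_i$ and contributes $\kappa_is_i^2$. Hence $\hat\Omega$ is coercive when $\zeta(0)\in\hat T_0=T_0\times\{0\}$ and $\zeta(1)\in\hat T_1=\{\zeta:\xi\in T_1\}$.

*Step 2: A Riccati solution.* For large $K$ and then small $\eta>0$, the form

$$\hat\Omega+K\sum_{l=0,1}\operatorname{dist}(\zeta(l),\hat T_l)^2-\eta\left[\int_0^1\|\zeta\|^2dt+\|\zeta(0)\|^2+\|\zeta(1)\|^2+\sum_i\left(\|\zeta_i^-\|^2+\|\zeta_i^+\|^2\right)\right]$$

is coercive on all extended variations. Let $\zeta^TP(t)\zeta$ be the minimum of the terms incurred after time $t$, given $\zeta(t)=\zeta$. A variation on $[t,1]$ that starts at zero extends backward by zero, so these minimization problems are uniformly coercive. Thus $P$ is bounded, and between switches it satisfies

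$$\dot P+C+PA+A^TP-PB^2P=\eta I\tag{13}$$

Also, $P(0)$ is positive definite on $\hat T_0$, and $P(1)$ is negative definite on $\hat T_1$. At a switch, define $\hat P_i$ by

$$\zeta^T\hat P_i\zeta=\min_s\left[2s\,\hat a_i^T\zeta+s^2\hat a_i^T\hat b_i+(\zeta+s\hat b_i)^T(P_i^+-\eta I)(\zeta+s\hat b_i)\right]$$

Shifting the minimization variable shows that, for every $s$,

$$\zeta^T\hat P_i\zeta=(\zeta+s\hat b_i)^T\hat P_i(\zeta+s\hat b_i)+2s\,\hat a_i^T\zeta+s^2\hat a_i^T\hat b_i$$

Consequently,

$$P_i^-+\eta I=\hat P_i\preceq P_i^+-\eta I,\qquad\hat P_i\hat b_i+\hat a_i=0\tag{14}$$

*Step 3: Choice of $\varphi$.* For a symmetric matrix function $Q$, let

$$\varphi=\int_t^1\ell_{j^*}(x^*,e^*)\,dt'+p^T\zeta+\tfrac12\zeta^TQ\zeta$$

Then

$$\tilde R_j=\tilde H_j(z,p,e)-\tilde h^*-\zeta^T\partial_z\tilde h^*+\zeta^TQ(F_j-\dot z^*)+\tfrac12\zeta^T\dot Q\zeta\tag{15}$$

Let $j$ be the optimal mode or, near a switch, either tying mode. Let $e_j(t)$ be its minimizing control. Consider the Hessian of the Lagrangian of (15) at $(z^*,e_j)$, with the $e$ directions restricted as in the definition of a strong KKT point. Its $e$ block is uniformly positive definite, by (S) and compactness. Its Schur complement has the form $\dot Q+\Sigma_j(t,Q)$, where $\Sigma_j$ is quadratic in $Q$ with bounded coefficients.

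Let $U$ be the set of times of strict complementarity interior to the arcs. It is open and has full measure, and $A,B,C$ are continuous on it. On $U$ the Schur complement is the Hessian of $\min_e\tilde R_{j^*}$, so

$$\Sigma_{j^*}=C+QA+A^TQ-QB^2Q$$

Choose finitely many closed intervals in $U$ whose complement has small measure. Between switches, start $Q$ at the value of $P$. Set $\dot Q=\dot P$ on the chosen intervals and $\dot Q=K'I$ elsewhere, where $K'$ is a large constant independent of the intervals. Then $Q$ is uniformly as close to $P$ as desired. By (13), $\dot Q+\Sigma_{j^*}\succeq\frac12\eta I$ at all times, including one-sided limits.

On $[t_i-\varepsilon,t_i+\varepsilon]$, replace $Q$ by the piecewise linear interpolation of $Q(t_i-\varepsilon)$, $\hat P_i$, and $Q(t_i+\varepsilon)$. The new $Q$ is continuous and bounded independently of $\varepsilon$. By (14), $\dot Q\succeq\eta I/(2\varepsilon)$ on this interval when $\varepsilon$ is small. Fix $\varepsilon$ so small that both tying modes have positive definite Schur complements there.

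*Step 4: Verification.* For $j=j^*$, the function (15) has a strong KKT point with value zero at $(z^*,e^*)$, even when $z$ is unconstrained. It is positive at all other points with $\zeta=0$. By (S) and compactness in $t$, it is at least a fixed positive multiple of $D_j$ for $\|\zeta\|\le r$, if $r$ is small.

For the other tying mode and $|t-t_i|\le\varepsilon$, the same argument applies to $\tilde R_j-|\tilde\sigma_i(t)|-q(t)^T\zeta$ at $(z^*,e_j)$. Here $q(t)$ is the $z$ gradient of $\tilde R_j$ at that point. The function $q$ is Lipschitz on each side of $t_i$, and (14) gives

$$q(t_i)=\pm(\hat a_i+\hat P_i\hat b_i)=0$$

Hence $|q^T\zeta|\le\frac12|\tilde\sigma_i|$ for small $r$. It follows that $\tilde R_j$ dominates a positive multiple of $|t-t_i|+\|\zeta\|^2+\|e-e_j\|^2$.

For all remaining modes and times, $\tilde R_j$ is uniformly positive at $\zeta=0$, and therefore for $\|\zeta\|\le r$.

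Passing from $\tilde R_j$ to $R_j$ adds $\kappa_i\tau_i\ge0$ in the outgoing mode. At a zero of this mode we have $\tau_i=0$, so the addition only assigns the multiplier $\kappa_i$ to the constraint $\tau_i\ge0$. Subtracting $cD_j$ preserves strong KKT points when $c$ is small.

Finally,

$$R^0=(\nabla\ell^0+p(0))^T\zeta+\tfrac12\zeta^TQ(0)\zeta,\qquad R^1=-p(1)^T\zeta-\tfrac12\zeta^TQ(1)\zeta$$

The boundary conditions on $p$ and the signs of $Q$ on $\hat T_0$ and $\hat T_1$ make $\zeta=0$ a strong KKT point of each. □

### C. A Global Certificate

**Lemma 4:** Suppose in addition that Problem 2 has a unique optimal solution. Then one can add to $\varphi$ a polynomial in $\zeta$, with Lipschitz coefficients and no terms of degree below four, so that after decreasing $c$ the polynomials (12) are at least $c\|\zeta\|^2$ on their entire sets, for almost every $t$.

*Proof:* We use $\zeta$ as the state, with velocity $V_j=F_j-\dot z^*$. Modify $V_j$ and $R_j$ outside a large ball so that they are bounded and Lipschitz in $\zeta$. For large $K$ and $\delta=1/K$, consider an optimal stopping problem without state constraints. Its running cost is

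$$\Upsilon_j=R_j+K\min\{1,\operatorname{dist}(z,\hat X)\}-\delta\min\{1,\|\zeta\|^2\}$$

One may stop at any time up to $1$ at the cost $K\max\{\|\zeta\|-\delta,0\}$. At time $1$ one may instead pay

$$\min_{z'\in Z_1}\left[R^1(z')-\delta\|z'-z^*(1)\|^2+K\|z-z'\|\right]$$

The value function $\psi_0(t,\zeta)$ is Lipschitz. Dynamic programming gives, for almost every $(t,\zeta)$ and all $(j,e)$,

$$\partial_t\psi_0+\nabla\psi_0^TV_j+\Upsilon_j\ge0,\qquad\text{and}\qquad R^1-\psi_0(1,\cdot)\ge\delta\|\zeta\|^2\ \text{ on }Z_1\tag{16}$$

We claim that, for large $K$,

$$\psi_0=0\ \text{ for }\|\zeta\|\le\delta,\qquad\text{and}\qquad R^0+\psi_0(0,\cdot)\ge\delta\|\zeta\|^2\ \text{ on }Z_0\tag{17}$$

Immediate stopping gives $\psi_0\le0$ for $\|\zeta\|\le\delta$. So if (17) fails along a sequence $K\to\infty$, there are paths with negative total cost. Each starts either with $\|\zeta\|\le\delta$, or at time $0$ in $Z_0$ with the extra cost $R^0-\delta\|\zeta\|^2$.

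The terms not multiplied by $K$ are bounded, so the penalized distances tend to zero. A subsequence of the paths converges uniformly to a relaxed trajectory in $\hat X$ whose total residual is nonpositive. This trajectory starts on $z^*$ or at time $0$ in $Z_0$, and it ends on $z^*$ or at time $1$ in $Z_1$. Complete it with pieces of $z^*$, on which the residuals vanish. By (11), the result is optimal for Problem 2, so it equals $z^*$.

For large $K$ in the subsequence, the paths and the points $z'$ therefore lie within $r/2$ of $z^*$. Their starting and stopping costs are nonnegative by Lemma 3. Their running costs are also nonnegative, because $R_j-\delta\|\zeta\|^2$ is nonnegative at the nearest point of $\hat X$ and has Lipschitz constant below $K$. This contradiction proves (17).

Fix such a $K$. Mollify $\psi_0$ in $\zeta$ with radius $\varepsilon<\delta/2$, obtaining $\psi_1$. Then $\psi_1=0$ for $\|\zeta\|\le\delta/2$, and the inequalities in (16) and (17) persist up to $O(\varepsilon)$. For small $\varepsilon$, all residuals of $\varphi+\psi_1$ are at least $\delta^3/8$ on their sets wherever $\|\zeta\|\ge\delta/2$.

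The functions $\psi_1(t,\cdot)$ and $\partial_t\psi_1(t,\cdot)$ are bounded in $C^6$, uniformly in $t$, on a cube containing all relevant $\zeta$. Apply a Bernstein operator of high degree on this cube. It commutes with $\partial_t$ and approximates both families uniformly in $C^4$. Subtract the cubic Taylor polynomial at zero, which is small because $\psi_1$ vanishes near zero. Call the result $\psi$.

The residuals of $\varphi+\psi$ and $\varphi+\psi_1$ differ by at most $\varepsilon'\|\zeta\|^3$, where $\varepsilon'$ is as small as desired. This error is absorbed by $c\|\zeta\|^2$ for $\|\zeta\|\le\delta/2$, and by $\delta^3/8$ elsewhere. Since $D_j$ is bounded, decreasing $c$ completes the proof. □

### D. Second-Order Cone Representation

We use Krivine's theorem [18,19]: if the constraint list of $S$ contains $\bar R\pm w_i$ for all $i$, then every polynomial that is positive on $S$ is a nonnegative combination of products of members of the list. In the next proof, the damping of the multipliers follows [20] and the integrated Hessian follows [21]. Scheiderer [22] uses squares of fixed linear forms with positive coefficients in a similar way.

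**Lemma 5:** Let $\mathcal G$ be a compact set of polynomials of bounded degree that are nonnegative on $S$. Suppose that each has at most one zero on $S$, which is a strong KKT point. Then $\mathcal G\subset\mathcal C_k(S)$ for some $k$.

*Proof:* By compactness, it suffices to find one $k$ for a neighborhood of each $G_0\in\mathcal G$. Within any degree bound, a positive polynomial is interior to a simplex whose vertices are positive polynomials. Krivine's theorem therefore represents all nearby polynomials by products of uniformly bounded length. This settles the case $G_0>0$.

Now let $G_0(w_0)=0$. For $G\in\mathcal G$ near $G_0$, let $w_G$ and $\lambda_i$ be given by (S). Let $\gamma>0$ exceed all constraint functions on $S$. For an integer $M$, define

$$G'=G-G(w_G)-\sum_{\text{equations}}(\lambda_ig_i-Mg_i^2)-\sum_{\text{inequalities}}\lambda_ig_i(1-g_i/\gamma)^M$$

For fixed $M$, the difference $G-G'$ lies in a cone $\mathcal C_k$ independent of $G$. Indeed, $G(w_G)\ge0$, each $1-g_i/\gamma$ is positive on $S$, and $-g_i^2=g_i(-g_i)$ is an allowed product for an equation. Both $G'$ and its gradient vanish at $w_G$.

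The Hessian of $G_0'$ at $w_0$ is the Hessian of the Lagrangian plus

$$2M\sum_{\text{equations}}\nabla g_i\nabla g_i^T+\frac{2M}{\gamma}\sum_{\text{inequalities}}\lambda_i\nabla g_i\nabla g_i^T$$

It is positive definite for large $M$. On $S$, the function $G_0'$ is nondecreasing in $M$ and converges uniformly to $G_0$. We can therefore fix $M$ so that also $G_0'>0$ on $S\setminus\{w_0\}$.

With $\delta w=w-w_G$, Taylor's formula gives $G'=\delta w^T\Theta_G(w)\,\delta w$, where

$$\Theta_G=\int_0^1(1-s)\nabla^2G'(w_G+s\,\delta w)\,ds+M'\left(\|\delta w\|^2I-\delta w\,\delta w^T\right)$$

and $M'$ is arbitrary. The matrix multiplying $M'$ is positive semidefinite. For $G=G_0$ and $w\in S$, the integral is positive definite on the kernel of that matrix. By compactness, $\Theta_{G_0}$ is positive definite on $S$ for large $M'$.

The compact set $\Theta_{G_0}(S)$ lies in the interior of the cone generated by finitely many matrices $\nu\nu^T$ with integer $\nu$. A partition of unity gives positive continuous coefficients representing $\Theta_{G_0}$ on $S$. Approximate them by polynomials, and correct the error with a fixed linear right inverse of the map $(c_\nu)\mapsto\sum c_\nu\nu\nu^T$. This yields the polynomial identity

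$$\Theta_G=\sum_\nu c_{\nu,G}(w)\,\nu\nu^T$$

where $c_{\nu,G}$ depends continuously on $G$ and $c_{\nu,G_0}>0$ on $S$. By the first paragraph,

$$G'=\sum_\nu c_{\nu,G}(w)\,(\nu^Tw-\nu^Tw_G)^2$$

belongs to a single $\mathcal C_k(S)$ for all $G$ near $G_0$. □

*Proof of Theorem 1:* Lemmas 1 and 2 give uniqueness and coercivity. Let $\varphi$ include the correction from Lemma 4. Outside a null set of times, the polynomials (12) have bounded degree and bounded coefficients.

Each polynomial in their closure is at least $c\|z-z^*(t)\|^2$ on its set, for some $t$. It differs from one of the polynomials of Lemma 3, or from a one-sided limit of them, by terms of order at least three in $\zeta$. Such terms do not affect values, gradients, or Hessians at $\zeta=0$. By Lemma 5, all the polynomials (12) lie in their cones $\mathcal C_k$ for every large $k$.

Take also $k\ge\deg\varphi$. Integrating $\frac{d}{dt}\,y(t)(\varphi(t,\cdot))$ and using (2) and (3), we find that every feasible solution of Problem 3 satisfies

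$$J_3-J^*=L^0(R^0)+L^1(R^1)+\int_0^1\sum_jL_j(R_j)\,dt\ \ge\ c\int_0^1\sum_jL_j(D_j)\,dt\ \ge\ 0\tag{18}$$

Evaluation along the optimum attains $J^*$. Every optimal solution of Problem 3 therefore has $L_j(D_j)=0$ almost everywhere. This gives $L_j(1)=0$ for $j\ne j^*$, and hence $L_{j^*}(1)=1$.

The constraints (1) imply $L_j(w_i-b)^2\le L_j(1)\,L_j((w_i-b)^2)$ for every coordinate $w_i$ and real $b$. Thus the recovered state and control are $x^*$ and $e^*$. □

*Remark 3:* The exceptional set is used only in Lemma 1. The conclusion of Theorem 1 holds at every $\beta$ for which the optimal solution is unique, regular, and has a coercive second variation. □

A single choice of $N$ and $k$ serves for most initial data at once.

**Corollary 1:** Let $\mathcal B$ be a measurable set of finite measure such that, for each $\beta\in\mathcal B$, Problem 2 is feasible and has only regular optimal solutions. For every $\varepsilon>0$ there is one pair $(N,k)$ for which Problem 3 is lossless on $\mathcal B$ outside a set of measure less than $\varepsilon$.

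*Proof:* Losslessness fails exactly when some feasible solution of Problem 3 with cost at most $J^*(\beta)$ does not recover a feasible solution of Problem 1 with equal cost. Since $J^*$ is lower semicontinuous, this is a Borel condition on $\beta$ and the solution, with $L_j$ regarded as integrable functions. The failure set is the projection of a Borel set and is therefore Lebesgue measurable. By Theorem 1 and continuity of measure, we can choose first $N$ and then $k$, losing less than $\varepsilon/2$ each time. □

## IV. Discretization of Problem 3 and a Solution Algorithm

The order of the relaxation does not have to grow as the time grid is refined. Take a grid with largest step $\Delta t$ that contains the nodes and window endpoints. Let the $L_j$ be constant on each grid interval, and keep (1) and (2), so that $y$ is piecewise linear. Keep (3) for $q=1$. For the other monomials, require at both ends of each interval that

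$$\Big|y(q)-\sum_jL_j(q)\Big|\le K_0\Delta t\tag{19}$$

where $K_0$ bounds all $|\nabla q^TF_j|$ on $Z$. This is a finite second-order cone program whose size is linear in the number of intervals.

**Corollary 2:** Under the hypotheses of Theorem 1, fix $N$ and $k$ as in its proof. The discretized program has optimal value $J^*+O(\Delta t)$. Every feasible solution with cost at most $J^*$ recovers a state within $O(\Delta t^{1/2})$ of $x^*$ in $L^2$.

*Proof:* Averaging the functionals of the optimal trajectory over the grid intervals gives a feasible solution with cost $J^*$. For any feasible solution, (19) holds throughout each interval. Equation (3) entered (18) only through $\partial_t\varphi$, whose coefficients are bounded, so (18) holds up to $O(\Delta t)$. Finally, $\sum_jL_j(D_j)\ge\|\sum_jL_j(z)-z^*\|^2$, and $\sum_jL_j(z)=y(z)+O(\Delta t)$. □

The following idealized procedure needs no advance knowledge of the order or of the switching structure.

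*Algorithm 1:* Enumerate the pairs $(N,k)$ and solve Problem 3 for each. Stop when an optimal solution recovers a feasible solution of Problem 1 with the same cost. □

Whenever the algorithm stops, its output is globally optimal, with no regularity assumption. Under the hypotheses of Theorem 1, it stops after finitely many convex problems.

## V. Application to Powered Descent and Control-Affine Systems

Let $r$, $v$, and $\mu$ be the position, velocity, and inverse mass of a lander. Let the gravity $g(r)$ and the aerodynamic force $F_{\rm aero}(r,v)$ be arbitrary polynomials. With flight time $t_f$, thrust levels $0<\rho_1<\rho_2$, fuel consumption constant $\alpha$, and $\|e\|=1$, the model in normalized time is

$$\dot r=t_fv,\qquad\dot v=t_f\left[g(r)+\mu\,(\rho_je+F_{\rm aero})\right],\qquad\dot\mu=t_f\alpha\rho_j\mu^2,\qquad\ell_j=t_f\rho_j\tag{20}$$

The target is $r=v=0$, and $\mu$ and $t_f$ are positive on $X$. A free flight time is represented by a constant state with free initial value and price zero. By Remark 1, the problem with continuous throttle lies between Problems 1 and 2. The switching function is a positive multiple of $\pm\sigma$, where

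$$\sigma=1+\alpha\mu^2p_\mu-\mu\|p_v\|$$

**Corollary 3:** Consider (20) with fixed or free flight time. For almost every initial position, velocity, and mass, the conclusion of Theorem 1 holds, provided that Problem 2 is feasible and each optimal solution has the following properties.

1) It satisfies the inequalities of $X$ strictly.

2) It satisfies the maximum principle in normal form, with $p_v$ nowhere zero.

3) The function $\sigma$ has only simple zeros, and none at the endpoints.

4) If the flight time is free, the net acceleration at touchdown is nonzero.

*Proof:* A nonzero linear function has a unique minimizer on the sphere, and it is a strong KKT point. Properties 1–3 thus imply regularity, which settles the case of fixed flight time.

For free flight time we must prove Lemma 1 with the price of $t_f$ held at zero. The function $\bar h=h/t_f$ is constant along an extremal, and $p_{t_f}(0)=\bar h(x(1),p(1))$. This is a $C^1$ function on $O$. Its derivative with respect to $p_v(1)$ is the touchdown acceleration. Near the points that satisfy property 4, its zero set is therefore a $C^1$ hypersurface.

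Apply the proof of Lemma 1 to the map from this hypersurface to $(r,v,\mu)(0)$. The kernel of its derivative is again given by (8). For almost every initial state, all optimal solutions are thus nonconjugate and share the same initial costate. They follow the same extremal in physical time. Since $\rho_1>0$, equal costs force equal flight times. Lemmas 2–5 then apply unchanged. □

*Remark 4:* Ground and glide slope constraints are active at touchdown, so they cannot be included in $X$ here. They can be imposed at intermediate nodes by Remark 2, as can obstacle constraints. Pointing constraints can be included in $E$. Theorem 1 then applies directly, with "almost every" also referring to the constraint margins and, if $t_f$ is free, to its price. □

For the next class of problems, regularity need not be assumed.

**Corollary 4:** Let $\dot x=f_0(x)+f_1(x)e$, with $e$ in a product of Euclidean unit balls, $x(0)$ prescribed, and $x(1)$ free. Let the cost be

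$$\int_0^1\left(q(x)+\|e\|^2\right)dt+\|x(1)-x_T\|^2$$

where $f_0$, $f_1$, and $q$ are arbitrary polynomials. Let $\mathcal B$ be a set of initial states from which all trajectories satisfy the inequalities of $X$ strictly. For almost every target $x_T$, the conclusion of Theorem 1 holds for almost every $x(0)\in\mathcal B$.

*Proof:* Up to a constant, the terminal cost is obtained by adding $2(x-x_T)^T\dot x$ to the running cost. By strict convexity in $e$, optimal solutions of Problem 2 use ordinary controls. They satisfy the maximum principle in normal form, because the terminal state is free.

In terms of $\lambda=p+2(x-x_T)$, the Hamiltonian is $q+\|e\|^2+\lambda^T(f_0+f_1e)$. Its minimizer is always unique and strong, so the extremal vector field is locally Lipschitz. Strict complementarity fails only where a block of $f_1(x)^T\lambda$ has norm $2$, which is a null set of pairs $(x,\lambda)$.

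Locally Lipschitz flows preserve null sets. By Fubini's theorem, the terminal pairs whose extremals spend positive time in this set form a null set. So does their image under the locally Lipschitz map

$$(x(1),\lambda(1))\mapsto(x(0),x_T),\qquad x_T=x(1)-\lambda(1)/2$$

For all other pairs $(x(0),x_T)$ with $x(0)\in\mathcal B$, every optimal solution is regular. Now apply Theorem 1 for each fixed $x_T$. □

## VI. Failure of the Relaxation Without Timers

Consider the interval $[-1,1]$, with time included as a state, modes $j=\pm1$, and

$$\dot x=j,\qquad x(-1)=1,\qquad|x|\le4,\qquad J=-\int_{-1}^1t\,j\,dt-\tfrac18(x(1)-1)^2\tag{21}$$

The terminal cost is written as the running cost $-(x-1)j/4$. Let $J^*$ be the cost of $j=\operatorname{sign}t$, and put $\xi=x-|t|$. Then

$$J-J^*=\int_{-1}^1|t|\,|j-\operatorname{sign}t|\,dt-\tfrac18\xi(1)^2\tag{22}$$

The deviation $j-\operatorname{sign}t$ has size at most $2$ and has opposite signs on the two halves of the interval. The integral in (22) is therefore at least $\xi(1)^2/4$, also for averaged controls. Hence $j=\operatorname{sign}t$ is the unique optimum. It is regular, and delaying its switch by $s$ costs $s^2/2$, so its second variation is coercive. By Remark 3, Problem 3 is lossless for suitable $N$ and $k$.

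**Theorem 2:** If the timers are deleted, the optimal value of Problem 3 for (21) is strictly below $J^*$ for every $k$. This remains true if all functionals are required to be moments of nonnegative measures on their sets.

*Proof:* We may assume $k\ge2$. We construct probability measures in $(\xi,j)$, with the time coordinate deterministic. For $t>0$, the variable $\xi$ has velocity $0$ in mode $1$ and $-2$ in mode $-1$. The moments $m_l$ of $\xi$ must therefore satisfy

$$\dot m_l=-2l\,L_{-1}(\xi^{l-1}),\qquad0\le l\le k\tag{23}$$

Let $\theta>0$ be small, and put $\varepsilon=\theta^4$ and $t'=\theta\exp(8)$. Fix distinct points $\xi_0,\dots,\xi_k\in(0,1)$. Until time $\theta$, use a mixture of the optimum and $k+1$ true trajectories of mass $K\varepsilon\theta$ each. These reach $\xi_0,\dots,\xi_k$ at $t=0$ and stay in mode $1$ afterward. We call them the reserve.

On $[\theta,t']$, split the remaining mass into two atoms. The first has mode $-1$, mass $\varepsilon/t^2$, and position $\xi=-2t\log(t/\theta)$. The second has mode $1$ and is positioned so that (23) holds for $l=1$. Its position is $O(\varepsilon/\theta)$. Both positions are zero at $t=\theta$.

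For $l=2$, Eq. (23) requires an increment of $4\varepsilon\log^2(t/\theta)$, which is exactly the second moment of the first atom. The second atom contributes only $O(\varepsilon^2/\theta^2)$. For $l\ge3$, the required and actual increments are both $O(\varepsilon\theta)$. All defects in the moments are thus Lipschitz functions of size $O(\varepsilon\theta)$ that vanish at $t=\theta$.

The Vandermonde matrix of the $\xi_i$ is invertible, so these defects are canceled by changing the reserve masses by $O(\varepsilon\theta)$. For a large fixed $K$ and all small $\theta$, the masses remain nonnegative. After $t'$, put all atoms in mode $1$.

The resulting measures satisfy all the constraints. By (22), their cost exceeds $J^*$ by

$$\int_\theta^{t'}2t\,\frac{\varepsilon}{t^2}\,dt-\frac18\cdot4\varepsilon\cdot8^2+O(\varepsilon\theta)=-16\varepsilon+O(\varepsilon\theta)$$

This is negative for small $\theta$. □

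Near a switch, the wrong mode is almost free, and the relaxation applies it to a small mass placed far from the true trajectory. The nonnegativity of the timers restores the missing cost, as Step 1 of Lemma 3 shows.

## VII. Conclusions

For polynomial trajectory problems on compact sets, and for almost all initial data at which the optimal solutions are regular, finitely many slack variables give an equivalent problem with linear dynamics and second-order cone constraints. One such problem serves all but an arbitrarily small part of a finite-measure family of these data, and its order is independent of the time grid. For bang-bang controls, moments of the original state can be insufficient at every order, and timers remove this obstruction.

Three questions remain open.

1) The order $k$ is obtained by compactness. Useful bounds, and small sufficient families of constraints for particular vehicles, are needed before onboard use can be considered.

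2) Singular arcs, chattering, and abnormal solutions are excluded by Definition 1. It is not known which of them admit a finite lossless convexification.

3) Active state constraints are covered only at nodes. Constraints imposed at all times may require further auxiliary states.
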